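\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\IPS}{\widehat{\Theta}_n}
\newcommand{\TES}{\bar{\Theta}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\ld}{ld}
\DeclareMathOperator{\diag}{diag}

\title{The Exact Threshold for Zero Generalization Error\\ of Random Interpolators via Functional Transcendence}
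\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples a random interpolator of an overparameterized deep tanh network needs to recover its teacher exactly. Yoshida, Ishikawa and Imaizumi proved that $C+1$ samples suffice, where $C$ is the codimension of the set of students equivalent to the teacher. They left open the value of $C$ and whether so many samples are necessary. For almost every teacher, at every depth and student width, we give a formula for $C$. If the network has $k$ outputs and no teacher layer is narrower than $k$, we prove an all-or-nothing transition at $n=C/k$: the generalization error is almost surely positive below this value and almost surely zero above it. For a teacher of constant width, the threshold is about one sample per \emph{neuron} of the student, whereas bad interpolators of a wide deep student survive until the sample size is of the order of its number of \emph{weights}. Without overparameterization, it follows that $\lfloor d^*/k\rfloor+1$ random samples globally determine a network with $d^*$ parameters. The main tool is a layerwise form of the Ax--Schanuel theorem, which limits the sets on which two networks can agree.
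\end{abstract}

\section{Introduction}

A large network can fit its training data in many ways, and the quality of the fit found in practice is usually credited to the optimizer. Experiments suggest a second explanation: an interpolating parameter chosen at random often predicts about as well \citep{valle,mingard,chiang}.

\citet{yii} gave this explanation an exact form. They draw a parameter uniformly from the set that interpolates $n$ noiseless labels of a teacher. For an analytic model, they prove that its generalization error is zero once $n$ exceeds the codimension of the teacher-equivalent set. For a fully connected student of widths $m_\ell$ and a teacher of widths $m^*_\ell$, they deduce that the least such $n$, which they call the \emph{strong sample complexity}, is at most
\begin{equation}\label{eq:old}
\sum_{\ell=1}^L m^*_\ell(m_{\ell-1}+1)+1 .
\end{equation}
The bound comes from one particular family of teacher-equivalent students, and it credits each sample with one equation, however many outputs the network has. There is no accompanying lower bound. So it does not tell us what overparameterization costs, or how much better a random interpolator is than an arbitrary one. We therefore ask:
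\begin{center}
\emph{How many samples does a random interpolator of a deep network really need?}
\end{center}

\subsection{Our Result}

We answer this question for tanh and sigmoid networks.

\begin{theorem}[Informal statement of Theorem~\ref{thm:main}]
Consider a generic teacher with $k$ outputs whose input and hidden layers have width at least $k$, and a student of the same depth that is at least as wide. There is an explicit function $C$ of the widths such that, almost surely,
\[
\text{the generalization error of a random interpolator is }
\begin{cases}\text{positive}&\text{if } n<C/k,\\ \text{zero}&\text{if } n>C/k.\end{cases}
\]
\end{theorem}

For example, take depth $10$, a teacher with all widths $100$, and a student with hidden widths $1000$. The student has $8{,}209{,}100$ parameters, the teacher has $101{,}000$, and \eqref{eq:old} asks for $911{,}001$ samples. The true threshold is $9{,}110$.

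The division by $k$ does not follow from counting equations. The interpolating set has pieces on which the student has already copied most of the teacher, and there a new sample imposes only one new equation. In the example, such pieces contain bad interpolators even when $n=1{,}600{,}000$. The difficulty is to prove that all of them become negligible as soon as $n$ passes $C/k$.

Our contributions are the following.
\begin{enumerate}
\item We compute the dimension of the teacher-equivalent set and locate the transition to zero error (Theorem~\ref{thm:main}).
\item We show that each surplus neuron raises the threshold by at least one sample, and by exactly one if the teacher has constant width. Ruling out all bad interpolators can take quadratically more samples (Corollaries~\ref{cor:neuron} and~\ref{cor:worst}).
\item We prove that a generic deep network is globally determined by random samples as soon as the scalar labels outnumber its parameters, under the same condition on the widths (Corollary~\ref{cor:ident}).
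\item We prove a dimension bound for arbitrary analytic models with vector outputs (Theorem~\ref{thm:general}), and a layerwise Ax--Schanuel inequality that makes this bound effective for deep networks (Theorem~\ref{thm:AS}).
\end{enumerate}

\subsection{Related Works}

\paragraph{Generalization of random interpolators.}
The closest work is \citet{yii}, whose sampling rule and notion of sample complexity we adopt. \citet{buzaglo} bound the error of random quantized interpolators of a narrow teacher, and \citet{madhow} treat ReLU networks with continuous weights. These results concern small error. We study exact recovery and prove a matching lower bound.

\paragraph{Geometry of interpolating and teacher-equivalent sets.}
\citet{cooper} computed the dimension of the interpolating set for generic labels. The labels of a narrow teacher need not be generic in that sense. Functional equivalence of tanh networks was studied by \citet{sussmann}, \citet{fefferman} and \citet{vlacic}. The students equivalent to a shallow teacher are described by \citet{simsek} and \citet{farrugia}, and \citet{zhang} study the nearby interpolators of finite samples. The embeddings that attain our formula use the standard constant and disconnected neurons \citep{fukumizu}. Our main geometric result is a converse that also covers networks agreeing only on a submanifold.

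\paragraph{Identification from finitely many samples.}
An analytic model with $p$ parameters is identified by $p+1$ generic samples for a fixed target, and by $2p+1$ for all targets at once; see \citet{sontag} and \citet{alberti}. The latter ask, for inverse problems, whether vector-valued observations reduce the count. \citet{grohs} prove stable sampling of tanh networks from $2p+1$ points. These counts use one equation per sample. Theorem~\ref{thm:general} refines Sontag's incidence argument so that it can use all $k$.

\paragraph{Functional transcendence.}
We build on the differential-form argument of \citet{ax}, in the formulation of \citet{rosenlicht}. Its use to control intersections of unexpectedly large dimension is due to \citet{zilber}; see also \citet{kirby}. We have not seen the layerwise inequality elsewhere.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, and $e_v$ for a standard basis vector. A \emph{box} is a product of open intervals. A subspace of $\R^p$ is \emph{rational} if rational vectors span it. Analytic means real analytic, and $\dim\varnothing=-\infty$.

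\section{Preliminaries}

\subsection{Teacher and Student Networks}
Fix $L\ge2$. The student has widths $m_0,\dots,m_L$ and parameter $\theta=(W_\ell,b_\ell)_{\ell=1}^L\in\R^{d_\Theta}$. It computes
\[
h_0=x,\qquad z_\ell=W_\ell h_{\ell-1}+b_\ell,\qquad h_\ell=\tanh z_\ell,\qquad f(x;\theta)=z_L .
\]
Layers $1,\dots,L-1$ are \emph{hidden}. The teacher $f^*$ has the same form, with all quantities starred, and has $d^*$ parameters. We assume $1\le m^*_\ell\le m_\ell$, with equality for $\ell=0,L$, and put
\[
k=m_L,\qquad \kappa=\min_{0\le\ell\le L}m^*_\ell,\qquad \Delta_\ell=m_\ell-m^*_\ell .
\]
Thus $\kappa=k$ means that no teacher layer is narrower than the output. This always holds for scalar outputs.

Let $\theta^\circ$ be the teacher's parameter padded with zeros. The parameter space $\Theta$ is any compact semialgebraic set, such as a cube, with $\theta^\circ$ in its interior. We observe $(x_i,f^*(x_i))_{i\in[n]}$, with independent $x_i\sim\mathcal D$. The generalization error is
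\[
\err(\theta)=\tfrac12\,\mathbb E_{x\sim\mathcal D}\|f(x;\theta)-f^*(x)\|^2 .
\]

\subsection{Assumptions}
\begin{assumption}[Data]\label{as:data}
The distribution $\mathcal D$ has a density on $\R^{m_0}$.
\end{assumption}
\begin{assumption}[Generic teacher]\label{as:teacher}
The entries of $W^*_1,\dots,W^*_L$ are algebraically independent over $\Q$.
\end{assumption}
Assumption~\ref{as:teacher} holds almost surely for weights drawn from any density. It restricts neither the teacher's biases nor the student. A sigmoid network becomes a tanh network under an invertible linear change of parameters that rescales the weights by rational numbers, so all results apply to sigmoid networks too.

\section{Interpolators and Agreement Families}

\subsection{Random Interpolator}
As in \citet{yii}, the interpolating set and the teacher-equivalent set are
\[
\IPS=\{\theta\in\Theta: f(x_i;\theta)=f^*(x_i)\text{ for }i\in[n]\},\qquad
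\TES=\{\theta\in\Theta:f(\cdot;\theta)=f^*\}.
\]
By analyticity and Assumption~\ref{as:data}, $\err(\theta)=0$ exactly when $\theta\in\TES$. The uniform distribution on $\IPS$ is its normalized Hausdorff measure of dimension $\dim\IPS$. A \emph{random interpolator} $\widehat\theta_n$ has any law that is absolutely continuous with respect to this distribution. The \emph{strong sample complexity} $n^\star$ is the least $n$ for which $\err(\widehat\theta_n)=0$ almost surely, over both the data and the interpolator.

\subsection{Agreement Family}
A student outside $\TES$ may still agree with the teacher on a submanifold of inputs. The next definition measures how many parameters this costs.

\begin{definition}[Agreement family]
An \emph{agreement family of type $(c,j)$} consists of boxes $S\subset\R^{d_\Theta-c}$ and $M\subset\R^{m_0-j}$, an analytic immersion $\theta:S\to\R^{d_\Theta}$, and an analytic submersion $x:S\times M\to\R^{m_0}$, such that each $x(s,\cdot)$ is an immersion and
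\[
f(x(s,t);\theta(s))=f^*(x(s,t))\qquad\text{on }S\times M .
\]
The \emph{agreement cost} $c_j$ is the least $c$ for which such a family exists, and is $\infty$ if there is none.
\end{definition}

In words, the students form a set of codimension $c$, each agrees with the teacher in codimension $j$, and these agreement sets sweep out an open set of inputs. The last condition is what allows them to contain random training points.

\section{Generalization Error Analysis}

\subsection{Main Theorem}
For integers $0\le a_\ell\le\Delta_\ell$, so that $a_0=a_L=0$, define
\begin{equation}\label{eq:C}
C(a)=\sum_{\ell=1}^L\Big[(m_\ell-a_\ell)(m^*_{\ell-1}+a_{\ell-1})+m^*_\ell\Big],\qquad C=\min_a C(a).
\end{equation}
Here $a_\ell$ surplus neurons of layer $\ell$ are disconnected from the output, and the other $\Delta_\ell-a_\ell$ are made constant. Since $C(a)$ is affine in each $a_\ell$, the minimum is attained with every $a_\ell\in\{0,\Delta_\ell\}$. The bound \eqref{eq:old} equals $C(\Delta)+1$.

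\begin{theorem}[Exact threshold]\label{thm:main}
Under Assumptions~\ref{as:data} and~\ref{as:teacher}, the following hold.
\begin{enumerate}
\item[(i)] $\dim\TES=d_\Theta-C$.
\item[(ii)] If $n\kappa>C$, then almost surely $\dim(\IPS\setminus\TES)<\dim\TES$ and $\err(\widehat\theta_n)=0$.
\item[(iii)] If $\kappa=k$, then for every $n$, almost surely,
\[
\dim\IPS=d_\Theta-\min\{nk,\,C\}.
\]
If moreover $nk<C$, then $\err(\widehat\theta_n)>0$ almost surely.
\end{enumerate}
In particular, $\lceil C/k\rceil\le n^\star\le\lfloor C/k\rfloor+1$ whenever $\kappa=k$.
\end{theorem}

The two bounds coincide unless $k$ divides $C$. In that case only the sample size $n=C/k$ is left undecided.

\subsection{Proof Outline of Theorem~\ref{thm:main} with Agreement Families}
The proof has three parts. The first reduces a question about $n$ samples to the agreement costs, which do not involve the data.

\begin{theorem}[General analytic models]\label{thm:general}
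Let $f:\R^{m_0}\times\R^{d_\Theta}\to\R^k$ and $f^*:\R^{m_0}\to\R^k$ be any analytic maps. Under Assumption~\ref{as:data}, almost surely,
\[
\dim(\IPS\setminus\TES)\le d_\Theta-\min_{1\le j\le m_0}(c_j+nj).
\]
\end{theorem}

We prove this in Appendix~\ref{app:general}. The trivial estimate $c_j+nj\ge n$ recovers the general bound of \citet{yii}. The second part is the core of the paper: agreement in small codimension is nearly as expensive as agreement everywhere.

\begin{theorem}[Cost of partial agreement]\label{thm:rigid}
For tanh networks under Assumption~\ref{as:teacher},
\[
c_j\ge\Big(1-\frac j\kappa\Big)C\qquad(0\le j\le\kappa).
\]
\end{theorem}

The proof is in Appendix~\ref{app:rigid}. We run the student and the teacher side by side on an agreement set. Every rational linear relation among the pre-activations of a layer gives an algebraic relation among its activations. The layerwise Ax--Schanuel inequality shows that there are at most $j$ further independent relations, summed over all layers. Because this budget is shared by the layers, the student must nearly reproduce each layer of the teacher. We then count the resulting linear constraints on tangent vectors to the family.

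The third part constructs real solutions and is proved in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:lower}
Under Assumptions~\ref{as:data} and~\ref{as:teacher}, $\TES$ contains a manifold of dimension $d_\Theta-C$. If $\kappa=k$ and $nk\le C$, then $\IPS$ almost surely contains a manifold of dimension $d_\Theta-nk$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
An analytic manifold in $\TES$ gives an agreement family with $j=0$ and $x(s,t)=t$. So Theorem~\ref{thm:rigid} and Proposition~\ref{prop:lower} give (i). For $1\le j\le\kappa$, Theorem~\ref{thm:rigid} gives
\[
c_j+nj\ge(1-j/\kappa)\,C+(j/\kappa)\,n\kappa ,
\]
and for $j>\kappa$ we have $c_j+nj\ge n\kappa$. If $n\kappa>C$, all these numbers exceed $C$. By Theorem~\ref{thm:general}, $\IPS\setminus\TES$ then has smaller dimension than $\TES$, so it is null for the uniform distribution. This proves (ii), and also the dimension formula in (iii) when $nk>C$.

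If $\kappa=k$ and $nk\le C$, all these numbers are at least $nk$. Together with (i) and Proposition~\ref{prop:lower}, this gives $\dim\IPS=d_\Theta-nk$. When $nk<C$, the set $\TES$ has smaller dimension and is null.
\end{proof}

\section{Applications}
Assumptions~\ref{as:data} and~\ref{as:teacher} are in force in this section.

\subsection{The Price of Overparameterization}
Expanding \eqref{eq:C} gives
\begin{equation}\label{eq:expand}
C(a)=d^*+\sum_{\ell=1}^L\Big[(\Delta_\ell-a_\ell)m^*_{\ell-1}+m^*_\ell a_{\ell-1}+(\Delta_\ell-a_\ell)a_{\ell-1}\Big].
\end{equation}

\begin{corollary}[One sample per neuron]\label{cor:neuron}
If $\kappa=k$, adding a hidden neuron to the student raises the threshold $C/k$ by at least one. If all teacher widths equal $k$, the threshold is
\[
C/k=\sum_{\ell=0}^{L-1}(m_\ell+1).
\]
\end{corollary}
\begin{proof}
Take a minimizer of \eqref{eq:expand} for the larger student. Deleting a surplus neuron of either kind from the enlarged layer lowers the value by at least $\kappa$. If all teacher widths equal $k$, then $d^*=Lk(k+1)$, and the first two terms in the bracket sum over $\ell$ to $k\sum_\ell\Delta_\ell$. The third is nonnegative and vanishes for $a=\Delta$.
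\end{proof}

So the independence of student size that \citet{yii} found for linear networks fails for tanh networks. On the other hand, for a teacher of constant width $k$, the bound \eqref{eq:old} is too large by a factor of about $k$.

\subsection{Global Identification of a Deep Network}

\begin{corollary}\label{cor:ident}
If $n\kappa>d^*$, then almost surely every network with the teacher's architecture that fits the sample computes $f^*$. If $\kappa=k$ and $nk<d^*$, this almost surely fails.
\end{corollary}
\begin{proof}
Here $C=d_\Theta=d^*$, so $\dim\TES=0$. By Theorem~\ref{thm:main}(ii), $\IPS\setminus\TES$ is empty. Apply this to a sequence of cubes exhausting $\R^{d^*}$. The second claim follows from part (iii).
\end{proof}

A generic network of depth $L$ and constant width $k$ has $Lk(k+1)$ parameters. It is therefore determined by $L(k+1)+1$ random samples, with no restriction on the weights of its competitors.

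\subsection{Random versus Worst-Case Interpolators}

\begin{corollary}\label{cor:worst}
Suppose $w_\ell=\lfloor\Delta_\ell/2\rfloor\ge1$ in every hidden layer, and put $w_0=m_0$ and $w_L=1$. If $n<\sum_{\ell=1}^Lw_\ell(w_{\ell-1}+1)$, then almost surely some interpolator has positive generalization error.
\end{corollary}
\begin{proof}
Let $g^*$ be a generic network of widths $w_\ell$, with parameters in the interior of a small cube about $0$. Apply Theorem~\ref{thm:main}(iii) to this scalar teacher, with no surplus neurons. It gives a network $g\ne g^*$ in that cube which agrees with $g^*$ on the sample. Running three networks in parallel realizes $f^*+(g-g^*)e_1$ by a student close to $\theta^\circ$.
\end{proof}

Take $L\ge3$, a teacher of constant width $k$, and a student of hidden width $m\ge2k+2$. A random interpolator has zero error after $\Theta(Lm)$ samples, while bad interpolators persist for $\Omega(Lm^2)$ samples.

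\section{Conclusion}
For generic tanh teachers with no layer narrower than the output, random interpolators pass from almost sure failure to exact recovery at the explicit sample size $C/k$. When $\kappa<k$, we obtain the exact value of $C$ but only the upper bound $n^\star\le\lfloor C/\kappa\rfloor+1$. Our results concern noiseless labels and the Hausdorff measure on exact interpolators. They give no rate of stability. They also make no claim about rejection sampling with a loss tolerance, which in general defines a different law.

\appendix

\section{Basic Concepts and the Layerwise Ax--Schanuel Inequality}

\subsection{Dimension}
Sets defined by first-order formulas from polynomials and analytic functions restricted to compact cubes are called \emph{definable}. They include $\IPS$ and $\TES$, since agreement on a cube implies agreement everywhere. We use the following facts \citep{dm94,dm96}. A definable subset of $\R^p\times\R^q$ is a finite union of analytic cells. Each cell is an analytic manifold that submerses onto a cell of $\R^p$, with fibers of constant dimension. A cell of $\R^p$ is open or null. A nonempty bounded definable set has finite positive Hausdorff measure in its own dimension.

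Let $g$ be a tuple of analytic functions on a box $M$. Write $\td(g)$ for the transcendence degree of $\R(g)$ over $\R$. Write $\ld(g)$ for the dimension of the $\Q$-span of its coordinates modulo constant functions. The real Zariski closure $V$ of $g(M)$ is irreducible of dimension $\td(g)$. Its singular points form a proper algebraic subset, and near every other point it is a manifold of that dimension \citep[Section~3.3]{bcr}. A nonzero analytic function vanishes only on a null set, so $g(t)$ is a nonsingular point of $V$ for almost every $t$.

\subsection{Differential forms}
Let $K$ be the fraction field of the analytic functions on $M$, and let $\Omega$ be the $K$-vector space of K\"ahler differentials of $K$ over $\R$. The differentials of the coordinates of $g$ span a space of dimension $\td(g)$. Each partial derivative $\partial_i$ induces a $K$-linear map $\iota_i:\Omega\to K$ and an additive map $\mathcal L_i:\Omega\to\Omega$, given by
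\[
\iota_i(\dd g)=\partial_ig,\qquad \mathcal L_i(a\,\dd g)=(\partial_ia)\,\dd g+a\,\dd(\partial_ig).
\]
We use Proposition~4 of \citet{rosenlicht}: if $\gamma_p\in\R$ are linearly independent over $\Q$, and $\sum_p\gamma_p\,\dd v_p/v_p+\dd w=0$ with $v_p\in K^\times$ and $w\in K$, then each $v_p$ is algebraic over $\R$.

Let $U$ be a finite-dimensional $\Q$-space of analytic functions modulo constants. Define $K$-linear maps $\mathsf D,\mathsf E:U\otimes_\Q K\to\Omega$ by
\[
\mathsf Du=\dd u,\qquad \mathsf Eu=\frac{\dd(\exp u)}{\exp u}=\frac{\dd(\tanh u)}{1-\tanh^2u}.
\]
Note that $\iota_i\circ(\mathsf E-\mathsf D)=0$. The next lemma is the key step of \citet{ax}, and we recall its proof.

\begin{lemma}[Ax]\label{lem:ax}
The map $\mathsf E-\mathsf D$ is injective.
\end{lemma}
\begin{proof}
Let $(u_r)$ be a basis of $U$ and put $\omega_r=(\mathsf E-\mathsf D)u_r$. Since $\mathcal L_i(\dd v/v)=\dd(\partial_iv/v)$, we have $\mathcal L_i\omega_r=0$. Suppose that $\sum a_r\omega_r=0$ is a nontrivial relation with the fewest terms, scaled so that one coefficient is $1$. Applying $\mathcal L_i$ gives a shorter relation, so all $\partial_ia_r$ vanish and $a_r\in\R$. Write $a_r=\sum_p\gamma_pn_{pr}$ with integers $n_{pr}$ and $\Q$-independent reals $\gamma_p$. By Rosenlicht's proposition, each $\exp(\sum_rn_{pr}u_r)$ is algebraic over $\R$, hence constant. Thus all $n_{pr}$ vanish, a contradiction.
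\end{proof}

\begin{lemma}\label{lem:indep}
If each of $W_1,\dots,W_{L-1}$ has $\Q$-linearly independent rows, then the coordinates of $(x,h_1,\dots,h_{L-1})$, as functions of $x$, are algebraically independent over $\R$.
\end{lemma}
\begin{proof}
Suppose this holds up to $h_{\ell-1}$. Then the coordinates of $z_1,\dots,z_\ell$ are $\Q$-independent modulo constants. Their images under $\mathsf E-\mathsf D$ are $m_1+\dots+m_\ell$ independent forms in the span of $\dd x,\dd h_1,\dots,\dd h_\ell$. Every $\iota_i$ kills these forms, so they remain independent together with the $m_0$ forms $\dd x$. Hence $\td(x,h_1,\dots,h_\ell)=m_0+\dots+m_\ell$.
\end{proof}

\subsection{The layerwise inequality}
Ax's theorem treats all neurons together and counts a pre-activation once, even if it recurs in several layers. We need an inequality that counts each layer separately.

\begin{theorem}[Layerwise Ax--Schanuel inequality]\label{thm:AS}
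Evaluate any tanh network along an analytic immersion $x:M\to\R^{m_0}$ of a box. Then, as functions on $M$,
\[
\sum_{\ell=0}^{L-1}\td(h_\ell)\ \ge\ \dim M+\sum_{\ell=1}^{L-1}\ld(z_\ell).
\]
\end{theorem}
\begin{proof}
Let $U_\ell$ be the $\Q$-span of the coordinates of $z_\ell$ modulo constants, and let $U=\sum_{\ell=1}^{L-1} U_\ell$. Let $\Omega_\ell$ be the span of the differentials of the coordinates of $h_\ell$. Then $\mathsf EU_\ell\subset\Omega_\ell$ and $\mathsf DU_\ell\subset\Omega_{\ell-1}$. With $\beta_0=\beta_L=0$, define a map of external direct sums
\[
\Psi:\bigoplus_{\ell=1}^{L-1}U_\ell\otimes K\to\bigoplus_{\ell=0}^{L-1}\Omega_\ell,\qquad
(\beta_\ell)\mapsto(\mathsf E\beta_\ell-\mathsf D\beta_{\ell+1})_{\ell=0}^{L-1}.
\]
Suppose that a nonzero $(\beta_\ell)$ lies in its kernel. The polynomial $\beta(\tau)=\sum_\ell\tau^\ell\beta_\ell$, with coefficients in $U\otimes K$, is nonzero and satisfies $(\tau\mathsf E-\mathsf D)\beta(\tau)=0$. Divide it by the highest possible power of $\tau-1$ and set $\tau=1$. This gives a nonzero vector in the kernel of $\mathsf E-\mathsf D$, contrary to Lemma~\ref{lem:ax}. So $\Psi$ is injective.

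The map $(\omega_\ell)\mapsto(\iota_i\sum_\ell\omega_\ell)_i\in K^{\dim M}$ vanishes on the image of $\Psi$. It is surjective because $x$ is an immersion. Comparing dimensions proves the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
\begin{proof}
By a countable union, it suffices to consider inputs in a fixed cube. The set of $(x_1,\dots,x_n,\theta)$ with $\theta\in\IPS\setminus\TES$ is then definable. Decompose it into analytic cells. Almost surely, the sample avoids the projections of all cells whose projection to $\R^{nm_0}$ is not open. It therefore suffices to bound the fiber dimension $p$ of a cell $Z$ with open projection. Such a cell has dimension $nm_0+p$.

Pass to a nonempty open part of $Z$ on which the map $\theta$ has constant rank $d_\Theta-c$ and each map $(\theta,x_i)$ has constant rank $d_\Theta-c+m_0-j_i$. A tangent vector to $Z$ with zero $\theta$-component has its $x_i$-component in a space of dimension $m_0-j_i$. Hence
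\[
nm_0+p\le d_\Theta-c+\sum_{i=1}^n(m_0-j_i).
\]
Choose $i$ for which $j=j_i$ is smallest. By the constant rank theorem, the local image of $(\theta,x_i)$ is an analytic manifold. On this manifold $x_i$ is a submersion and $\theta$ has rank $d_\Theta-c$. A second use of that theorem parametrizes it as an agreement family of type $(c,j)$, so $c\ge c_j$. If $j=0$, its students agree with $f^*$ on an open set and lie in $\TES$, which was excluded. Thus $j\ge1$ and $p\le d_\Theta-c_j-nj$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}

Put $D^*_0=I$, and $D^*_\ell(x)=\diag(1-h^*_{\ell,u}(x)^2)_u$ for hidden $\ell$. Call an input $x$ \emph{good} if it has the following two properties.
\begin{enumerate}
\item[(G1)] For $0\le\ell<L$ and all rational subspaces $P\subset\R^{m^*_{\ell+1}}$ and $Q\subset\R^{m^*_\ell}$, the bilinear form $q^\top W^*_{\ell+1}D^*_\ell(x)\xi$ on $P\times Q$ has rank $\min\{\dim P,\dim Q\}$.
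\item[(G2)] In each hidden layer, the numbers $|z^*_{\ell,u}(x)|$ are distinct.
\end{enumerate}

\begin{lemma}\label{lem:good}
Almost every input is good.
\end{lemma}
\begin{proof}
In rational bases, a maximal minor in (G1) is a polynomial in $h^*_\ell$. Its value at $h^*_\ell=0$ is a nonzero rational polynomial evaluated at $W^*_{\ell+1}$, so it is nonzero by Assumption~\ref{as:teacher}. By Lemma~\ref{lem:indep} applied to the teacher, the minor is a nonzero analytic function of $x$. So is $(h^*_{\ell,u})^2-(h^*_{\ell,u'})^2$ for $u\ne u'$. There are countably many such functions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
The case $j=\kappa$ is trivial. Fix an agreement family of type $(c,j)$ with $j<\kappa$. Bold letters combine the student and the teacher:
\[
\bz_\ell=(z_\ell,z^*_\ell),\quad \bh_\ell=(h_\ell,h^*_\ell),\quad \bW_\ell=\diag(W_\ell,W^*_\ell),\quad \bD_\ell=\diag(1-\bh_\ell^2).
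\]
At the input we set $\bz_0=\bh_0=(x,x)$ and $\bD_0=I$. We split vectors as $\bq=(q,q^*)$ and $\bxi=(\xi,\xi^*)$. A vector is \emph{teacher-only} if its student part is zero.

\paragraph{Step 0: Rational relations.}
For hidden $\ell$, let $R_\ell$ be the real span of the rational vectors $\bq$ such that $\bq^\top\bz_\ell(s,t)$ depends only on $s$. For $\ell=0,L$, let $R_\ell=\{(q,-q)\}$; then $\bq^\top\bz_\ell=0$ for all $\bq\in R_\ell$. Put $\Lambda_\ell=R_\ell^\perp$, and define $\alpha_\ell$ by
\[
\dim\Lambda_\ell=m^*_\ell+\alpha_\ell,\qquad \dim R_\ell=m_\ell-\alpha_\ell .
\]
In particular $\alpha_0=\alpha_L=0$. Almost every $s\in S$ has the following properties.
\begin{itemize}
\item In a hidden layer, every rational $\bq$ with $\bq^\top\bz_\ell(s,\cdot)$ constant lies in $R_\ell$.
\item Every identity $z_{\ell,v}=\pm z^*_{\ell,u}$ that holds on $\{s\}\times M$ holds on $S\times M$.
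\item The input $x(s,t)$ is good for almost every $t$.
\end{itemize}
Indeed, the first two exclude countably many zero sets of nonzero analytic functions. The third follows from Lemma~\ref{lem:good} and Fubini's theorem, since $x$ is a submersion. Fix such an $s$, and regard all quantities as functions of $t\in M$. Then $\ld(\bz_\ell)=\dim\Lambda_\ell$ for hidden $\ell$.

\paragraph{Step 1: The layers share a budget of $j$.}
For $0\le\ell<L$, let $V_\ell$ be the Zariski closure of $\bh_\ell(M)$, and put
\[
Y_\ell=\td(\bh_\ell),\qquad j_\ell=\dim\Lambda_\ell-Y_\ell,\qquad X_{\ell+1}=\dim R_{\ell+1}-j_\ell .
\]
Set $j_{-1}=j_L=0$. Theorem~\ref{thm:AS}, applied to the two networks side by side, gives
\begin{equation}\label{eq:budget}
\sum_\ell j_\ell\le j<\kappa .
\end{equation}
Call $t$ \emph{regular} if $x(s,t)$ is good and each $\bh_\ell(t)$ is a nonsingular point of $V_\ell$. Almost every $t$ is regular.

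For hidden $\ell$ and an integer vector $\bq\in R_\ell$, the product $\prod_v\big((1+\bh_{\ell,v})/(1-\bh_{\ell,v})\big)^{\bq_v}$ is constant on $M$. After clearing denominators this is a polynomial identity, so it holds on $V_\ell$. Therefore
\begin{equation}\label{eq:coset}
V_\ell\subset\tanh\big(\bz_\ell(t)+\Lambda_\ell\big)\quad\text{near }\bh_\ell(t).
\end{equation}
For regular $t$, the space $T_\ell(t)=\bD_\ell(t)^{-1}T_{\bh_\ell(t)}V_\ell$ is thus a subspace of $\Lambda_\ell$ of codimension $j_\ell$. This also holds for $\ell=0$, because $V_0\subset\Lambda_0$. In particular $j_\ell\ge0$.

Consider the bilinear form
\[
B_{\ell,t}(\bq,\bxi)=\bq^\top\bW_{\ell+1}\bD_\ell(t)\bxi\qquad\text{on }R_{\ell+1}\times\Lambda_\ell .
\]
For $\bq\in R_{\ell+1}$, the linear function $\bq^\top\bW_{\ell+1}\bh$ is constant on $\bh_\ell(M)$, hence on $V_\ell$. So $T_\ell(t)$ lies in the right kernel of $B_{\ell,t}$, and this form has rank at most $j_\ell$. Its left kernel $N_\ell(t)\subset R_{\ell+1}$ has dimension at least $X_{\ell+1}$.

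\paragraph{Step 2: Few directions are teacher-only.}
Let $r_\ell$ and $u_\ell$ be the dimensions of the teacher-only subspaces of $R_\ell$ and $\Lambda_\ell$, respectively. Both vanish for $\ell=0,L$. By orthogonality, the teacher parts of the vectors in $\Lambda_\ell$ form a rational space of dimension $m^*_\ell-r_\ell$. Those of the vectors in $R_\ell$ form one of dimension $m^*_\ell-u_\ell$.

Restrict either argument of $B_{\ell,t}$ to teacher-only vectors. By (G1), the two restrictions have ranks
\[
\min\{r_{\ell+1},\,m^*_\ell-r_\ell\}\le j_\ell,\qquad
\min\{m^*_{\ell+1}-u_{\ell+1},\,u_\ell\}\le j_\ell .
\]
If $r_\ell\le j_{\ell-1}$, then \eqref{eq:budget} gives $m^*_\ell-r_\ell>j_\ell$, so the first minimum is $r_{\ell+1}$. Likewise, if $u_{\ell+1}\le j_{\ell+1}$, the second minimum is $u_\ell$. Induction from the input and from the output yields
\begin{equation}\label{eq:ru}
r_\ell\le j_{\ell-1},\qquad u_\ell\le j_\ell .
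\end{equation}
It also shows that \emph{neither kernel of $B_{\ell,t}$ contains a nonzero teacher-only vector}.

In particular, the tangent space of $V_\ell$ at $\bh_\ell(t)$ projects injectively to the student coordinates. So the Zariski closure of $h_\ell(M)$ has dimension at least $Y_\ell$. Next, projecting $\Lambda_\ell$ to its two parts gives $m^*_\ell-r_\ell\le\dim\Lambda_\ell\le m_\ell+u_\ell$. Hence
\begin{equation}\label{eq:alpha}
-j_{\ell-1}\le\alpha_\ell\le\Delta_\ell+j_\ell,\qquad\text{and so}\qquad X_{\ell+1}\ge m^*_{\ell+1}-j_{\ell+1}-j_\ell\ge\kappa-j .
\end{equation}

\paragraph{Step 3: Linear constraints on the family.}
Let a dot denote differentiation in a direction of $S$, at our fixed $s$ and with $t$ held fixed. The orthogonal projection $\rho_\ell$ of $\dot\bz_\ell$ onto $R_\ell$ does not depend on $t$, and $\rho_0=\rho_L=0$. The chain rule gives
\[
\dot\bz_{\ell+1}=\bW_{\ell+1}\bD_\ell\dot\bz_\ell+(\dot W_{\ell+1}h_\ell+\dot b_{\ell+1},\,0).
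\]
Since $\dot\bz_\ell-\rho_\ell\in\Lambda_\ell$, every regular $t$ and every $\bq\in N_\ell(t)$ satisfy
\begin{equation}\label{eq:lin}
q^\top\big(\dot W_{\ell+1}h_\ell(t)+\dot b_{\ell+1}\big)+\bq^\top\bW_{\ell+1}\bD_\ell(t)\rho_\ell=\bq^\top\rho_{\ell+1}.
\end{equation}
View these equations as a linear system in $(\dot\theta,\rho_1,\dots,\rho_{L-1})$. Because $\theta$ is an immersion, its solution space has dimension at least $d_\Theta-c$. Let $\nu_\ell$ be the rank of the left sides at level $\ell$, as functionals of $(\dot W_{\ell+1},\dot b_{\ell+1},\rho_\ell)$. The system is block triangular, so
\begin{equation}\label{eq:count}
c\ge\sum_{\ell=0}^{L-1}\nu_\ell-\sum_{\ell=1}^{L-1}\dim R_\ell .
\end{equation}

\paragraph{Step 4: The rank at one level.}
We claim that
\begin{align}
\nu_\ell&\ge X_{\ell+1}(Y_\ell+1)&&(0\le\ell<L),\label{eq:nu1}\\
\nu_\ell&\ge X_{\ell+1}(Y_\ell+1)+\kappa-j&&(1\le\ell<L).\label{eq:nu2}
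\end{align}
Abbreviate $X=X_{\ell+1}$, $Y=Y_\ell$ and $h=h_\ell$. By Step~2, the affine hull $A$ of $h(M)$ has dimension at least $Y$. Choose regular $t_0,\dots,t_Y$ with affinely independent images under $h$. Suppose the left sides of \eqref{eq:lin} for some $\bq_i\in N_\ell(t_i)$ sum to zero. The coefficients of $(\dot W_{\ell+1},\dot b_{\ell+1})$ give
\begin{equation}\label{eq:tensor}
\sum_iq_i\otimes(h(t_i),1)=0 .
\end{equation}
Thus every $q_i=0$, and $\bq_i=0$ by Step~2. This proves \eqref{eq:nu1}. If $\dim A>Y$, one more point gives $\nu_\ell\ge X(Y+2)$, and \eqref{eq:nu2} follows from \eqref{eq:alpha}.

Now let $\ell$ be hidden and $\dim A=Y$. Then $h(M)$ is Zariski dense in $A$. For each nonconstant coordinate $h_v$, the function $h_v^2$ is not affine on $A$. So for almost every $t$, it differs at $h(t)$ from its affine interpolant through $h(t_0),\dots,h(t_Y)$. We can therefore choose a regular $t_{Y+1}$ such that the unique relation $\sum_{i=0}^{Y+1}\lambda_i(h(t_i),1)=0$ with $\lambda_{Y+1}=1$ satisfies
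\begin{equation}\label{eq:square}
\sum_i\lambda_i\big(1-h_v(t_i)^2\big)\ne0\qquad\text{for every nonconstant }h_v .
\end{equation}

We bound the dimension of the space of tuples $\bq_i\in N_\ell(t_i)$, $0\le i\le Y+1$, whose functionals sum to zero. Put $\bq=\bq_{Y+1}$. By \eqref{eq:tensor}, $q_i=\lambda_iq$, so by Step~2 the tuple is determined by $\bq$. The vector $\sum_i\bD_\ell(t_i)\bW_{\ell+1}^\top\bq_i$ is orthogonal to $R_\ell$, because the coefficient of $\rho_\ell$ vanishes. It is orthogonal to $\Lambda_\ell$ by the definition of $N_\ell(t_i)$. Hence it is zero. Its student coordinates and \eqref{eq:square} show that $(W_{\ell+1}^\top q)_v=0$ whenever $h_v$ is nonconstant.

If $h_v$ is constant, then $(e_v,0)\in R_\ell$, so $\xi_v=0$ for all $\bxi\in\Lambda_\ell$. The student part of $B_{\ell,t_{Y+1}}(\bq,\bxi)$ therefore vanishes. Since $\bq\in N_\ell(t_{Y+1})$, we obtain
\[
(q^*)^\top W^*_{\ell+1}D^*_\ell\big(x(s,t_{Y+1})\big)\xi^*=0\qquad\text{for all }\bxi\in\Lambda_\ell .
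\]
By (G1), \eqref{eq:budget} and \eqref{eq:ru}, this imposes
\[
\min\{m^*_{\ell+1}-u_{\ell+1},\,m^*_\ell-r_\ell\}\ge\kappa-j+j_\ell
\]
independent conditions on $\bq\in R_{\ell+1}$. The space of tuples thus has dimension at most $X-(\kappa-j)$. Subtracting this from $X(Y+2)$ proves \eqref{eq:nu2}.

\paragraph{Step 5: Conclusion for $j\ge1$.}
Insert \eqref{eq:nu1} for $\ell=0$, and \eqref{eq:nu2} for the other levels, into \eqref{eq:count}. Using $\dim R_L=k$ and \eqref{eq:budget}, we get
\begin{equation}\label{eq:c}
c\ge\sum_{\ell=0}^{L-1}X_{\ell+1}Y_\ell+k+(L-1)\kappa-Lj .
\end{equation}
Let $a_\ell$ be the point of $[0,\Delta_\ell]$ nearest to $\alpha_\ell$. Put $\bar X_\ell=m_\ell-a_\ell$ and $\bar Y_\ell=m^*_\ell+a_\ell$. Both are at least $m^*_\ell$, hence at least $\kappa$. By \eqref{eq:alpha}, the deficits
\[
\delta^X_\ell=\bar X_\ell-X_\ell=\alpha_\ell-a_\ell+j_{\ell-1},\qquad
\delta^Y_\ell=\bar Y_\ell-Y_\ell=a_\ell-\alpha_\ell+j_\ell
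\]
are nonnegative. With $\delta^X_0=\delta^Y_L=0$, they satisfy $\delta^X_\ell+\delta^Y_\ell=j_{\ell-1}+j_\ell$ for $0\le\ell\le L$. So each deficit is at most $j$, their total is at most $2j$, and $\delta^Y_{\ell-1}+\delta^X_{\ell+1}\le j$ for hidden $\ell$.

In the next estimate, write each barred factor as $\kappa$ plus its excess, and group the excesses by layer:
\begin{align*}
\sum_{\ell=0}^{L-1}(\bar X_{\ell+1}\bar Y_\ell-X_{\ell+1}Y_\ell)
&\le\sum_{\ell=0}^{L-1}(\bar X_{\ell+1}\delta^Y_\ell+\bar Y_\ell\delta^X_{\ell+1})\\
&\le2j\kappa+j(\bar Y_0-\kappa)+j(\bar X_L-\kappa)+j\sum_{\ell=1}^{L-1}\big(\max\{\bar X_\ell,\bar Y_\ell\}-\kappa\big).
\end{align*}
Since $j\ge1$, we also have $m^*_\ell-\kappa\le j(\min\{\bar X_\ell,\bar Y_\ell\}-\kappa)$ for hidden $\ell$. Subtract \eqref{eq:c} from $C(a)=\sum_{\ell=0}^{L-1}(\bar X_{\ell+1}\bar Y_\ell+m^*_{\ell+1})$ and use these two bounds:
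\begin{align*}
C(a)-c&\le j\Big[2\kappa+L+\sum_{\ell=0}^{L-1}(\bar X_{\ell+1}+\bar Y_\ell-2\kappa)\Big]\\
&\le j\sum_{\ell=0}^{L-1}(\bar X_{\ell+1}+\bar Y_\ell-\kappa+1)\ \le\ \frac j\kappa\,C(a).
\end{align*}
The second inequality uses $L\ge2$. The third uses $(\bar X_{\ell+1}-\kappa)(\bar Y_\ell-\kappa)\ge0$ and $m^*_{\ell+1}\ge\kappa$. Hence $c\ge(1-j/\kappa)C(a)\ge(1-j/\kappa)C$.

\paragraph{Step 6: Conclusion for $j=0$.}
Now all $j_\ell$, $r_\ell$ and $u_\ell$ vanish, and $0\le\alpha_\ell\le\Delta_\ell$. Fix a hidden layer $\ell$ and a regular $t$. Since $u_{\ell+1}=0$, there is a rational $\bq\in R_{\ell+1}$ with $q^*\ne0$. The two manifolds in \eqref{eq:coset} have equal dimension. So $\bq^\top\bW_{\ell+1}\tanh\zeta$ is constant for $\zeta$ in an open part of the affine space $\bz_\ell(t)+\Lambda_\ell$, and by analyticity on all of it.

We use the following lemma of \citet{sussmann}: if $\varphi_i$ are nonconstant affine functions, no two of which agree up to sign, then $1$ and the functions $\tanh\varphi_i$ are linearly independent. On our affine space, the teacher coordinates of $\zeta$ are nonconstant because $r_\ell=0$. No two of them agree up to sign, by (G2). Their coefficients $((q^*)^\top W^*_{\ell+1})_u$ are nonzero by Assumption~\ref{as:teacher}. Each of them must therefore agree up to sign with a student coordinate.

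This gives $m^*_\ell$ linearly independent identities $z^*_{\ell,u}=\pm z_{\ell,v(u)}$, which hold on $S\times M$ by Step~0. Differentiating them confines $\rho_\ell$ to a subspace of $R_\ell$ of codimension $m^*_\ell$. Repeat Step~3 with these smaller spaces. The bound \eqref{eq:nu1} remains valid, since it used only the coefficients of $(\dot W_{\ell+1},\dot b_{\ell+1})$. We obtain
\[
c\ge\sum_{\ell=0}^{L-1}X_{\ell+1}(Y_\ell+1)-\sum_{\ell=1}^{L-1}(X_\ell-m^*_\ell)=C(\alpha)\ge C. \qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
\begin{proof}
Call the first $m^*_\ell$ student neurons of layer $\ell$ \emph{copies}. All inputs and outputs are copies.

\paragraph{Step 1: A manifold in $\TES$.}
Let $a$ minimize \eqref{eq:C}. In layer $\ell$, call $a_\ell$ surplus neurons \emph{free} and the others \emph{constant}. Prescribe every weight that goes from a copy or a free neuron to a copy or a constant neuron. Use the teacher's weight between two copies, and zero otherwise. By induction, the constant neurons do not depend on $x$.

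Set the bias of each copy to the teacher's bias minus the input it receives from constant neurons. Each copy then reproduces its teacher neuron. We have determined $C(a)$ coordinates as analytic functions of the others. The resulting graph passes through $\theta^\circ$, which proves the first claim.

\paragraph{Step 2: Reduction to a polynomial matrix.}
Suppose $\kappa=k$ and $nk\le C$. Starting from $\theta^\circ$, give the surplus neurons small incoming weights such that each hidden weight matrix has $\Q$-independent rows. The resulting parameter lies in $\TES$ and in the interior of $\Theta$. By the implicit function theorem, it suffices to show that the Jacobian of the $nk$ training outputs at this parameter almost surely has rank $nk$.

Keep only the columns for the incoming weights and bias of each copy $(\ell,v)$. They form a block of size $m_{\ell-1}+1$. For one input with activations $\eta=(h_0,\dots,h_{L-1})$, the row space consists of the vectors whose $(\ell,v)$ block is $g_{\ell,v}\cdot(\eta_{\ell-1},1)$, where
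\begin{equation}\label{eq:back}
g_L\in\R^k,\qquad g_\ell=\diag(1-\eta_{\ell,v}^2)_{v\le m^*_\ell}\,(W^*_{\ell+1})^\top g_{\ell+1}.
\end{equation}
This space has dimension $k$, and the Jacobian is polynomial in $\eta$. By Lemma~\ref{lem:indep}, the attainable $\eta$ are Zariski dense. So it suffices to find $n$ arbitrary real values of $\eta$ whose row spaces have a direct sum: a nonzero minor then gives a nonzero analytic function of the sample.

Let $\mathcal G$ be the closure of the set of these row spaces in the Grassmannian. Having a direct sum is an open condition, so we may use members of $\mathcal G$. We do this by a degeneration, in the spirit of \citet{draisma}.

\paragraph{Step 3: Limits of row spaces.}
Order the blocks by decreasing $\ell$, and within a layer by decreasing $v$. A vector \emph{leads} at its first nonzero block. For a $k$-subset $A\subset[m^*_\ell]$, let $E_{\ell,A}(\eta)$ be the space obtained by starting \eqref{eq:back} at layer $\ell$, with $g_\ell$ supported on $A$ and zeros in all higher layers. It has a basis that leads at the blocks $(\ell,v)$, $v\in A$, each with value $(\eta_{\ell-1},1)$. For $\ell=L$ it is the row space itself.

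Let $B$ consist of the last $k$ copies in layer $\ell+1$, and suppose that $E_{\ell+1,B}(\eta)\in\mathcal G$ for all $\eta$. Take $A\subset[m^*_\ell]$ with $1\le|A|\le k$, and let $B'$ consist of the first $|A|$ elements of $B$. Set $\eta_\ell$ equal to $\tau$ on $A$ and to $1$ elsewhere. The $B'\times A$ submatrix of $W^*_{\ell+1}$ is invertible by Assumption~\ref{as:teacher}. We can therefore choose $k$ vectors of $E_{\ell+1,B}(\eta)$ as follows, and let $\tau\to\infty$.
\begin{itemize}
\item For $v\in A$, take $g_{\ell+1}$ supported on $B'$ with $((W^*_{\ell+1})^\top g_{\ell+1})_A=e_v$. After division by $1-\tau^2$, the limit is the vector obtained by starting \eqref{eq:back} from $g_\ell=e_v$. It leads at $(\ell,v)$ with value $(\eta_{\ell-1},1)$.
\item For $v\in B\setminus B'$, take $g_{\ell+1}-e_v$ supported on $B'$ with $((W^*_{\ell+1})^\top g_{\ell+1})_A=0$. Then $g_\ell=0$. After division by $\tau$, the limit leads at $(\ell+1,v)$ with the nonzero value $(\mathbf 1_A,0)$.
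\end{itemize}
These limits lead at distinct blocks, so they are independent and span a member of $\mathcal G$. When $|A|=k$, their span is $E_{\ell,A}(\eta)$. By downward induction, all the spaces described in this step belong to $\mathcal G$.

\paragraph{Step 4: Filling the blocks.}
For $\ell=L,\dots,1$ in turn, write down the sequence $(\ell,1),\dots,(\ell,m^*_\ell)$ a total of $m_{\ell-1}+1$ times. The resulting list has length $C(\Delta)\ge nk$. Cut its first $nk$ entries into $n$ consecutive groups of $k$. Since every $m^*_\ell\ge k$, a group either consists of $k$ distinct blocks of one layer, or of the last few copies of layer $\ell+1$ and the first few of layer $\ell$. In both cases Step~3 supplies a member of $\mathcal G$ with a basis that leads at exactly those blocks. Each group has its own freely chosen $\eta_{\ell-1}$.

At most $m_{\ell-1}+1$ of these basis vectors lead at a given block $(\ell,v)$. At most one of them has a prescribed nonzero leading value. The others have values $(\eta_{\ell-1},1)$ from distinct groups. Vectors of this form span $\R^{m_{\ell-1}+1}$, so for a generic choice the leading values are independent in every block. All $nk$ basis vectors are then independent, and the $n$ spaces have a direct sum.
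\end{proof}

\end{document}
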